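\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lip}{\mathsf{Lip}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}

\title{Optimal Non-Adaptive Query Complexity of Single-Index Regression with Unknown Link Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

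\begin{document}
\maketitle

\begin{abstract}
This paper determines the non-adaptive query complexity of the regression problem $\min_{f,x}\norm{f(Ax)-b}_p^p$, where $A\in\R^{n\times d}$ is given, the link $f$ ranges over $1$-Lipschitz functions, and the entries of $b$ must be queried. In, Li, Tai and Wu obtained a $(1+\eps)$-approximation, with the usual additive term, from $O(d^{1\vee p/2}\eps^{-(p\vee2)}\poly\log n)$ queries, and asked whether the $\log n$ factors can be removed. It is shown here that $O(d^{1\vee p/2}\eps^{-\alpha}\log n)$ queries suffice, where $\alpha=2$ for $p=1$, $\alpha=1+p/2$ for $1<p\le2$, and $\alpha=p$ for $p\ge2$. Only one logarithm remains, and for $1<p<2$ the improvement is polynomial in $1/\eps$. For every $p\ge1$, a non-adaptive lower bound matches this up to a constant factor when $1/\eps\le\poly(d)$ and $n\ge\poly(d)$.
\end{abstract}

\section{Introduction}

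Row sampling is the standard way to shrink an overdetermined $\ell_p$-regression problem $\min_x\norm{Ax-b}_p$, where $A\in\R^{n\times d}$ and $n\gg d$. It is particularly useful in \emph{active regression}, where $A$ is free to read and each entry of $b$ costs a query. Sampling rules that depend only on $A$, such as Lewis weights~\cite{CP15}, give a $(1+\eps)$-approximation from a number of queries that does not grow with $n$~\cite{ChP19,PPP21,MMWY22}.

The \emph{single-index model} applies a scalar link function to each entry of $Ax$. Let $\lip_1$ be the set of $1$-Lipschitz functions $f:\R\to\R$ with $f(0)=0$. When the link is unknown, the problem is
\begin{equation}\label{eq:problem}
\min_{f\in\lip_1,\ x\in\R^d}\norm{f(Ax)-b}_p^p .
\end{equation}
A purely multiplicative guarantee cannot be obtained from $\poly(d)$ queries even for the ReLU link~\cite{GHM23}. One therefore asks for a pair $(\hat f,\hat x)\in\lip_1\times\R^d$ with
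\begin{equation}\label{eq:goal}
\norm{\hat f(A\hat x)-b}_p^p\le(1+\eps)\norm{\bar f(A\bar x)-b}_p^p+\eps\norm{A\bar x}_p^p .
\end{equation}
We call $(\bar f,\bar x)$ the \emph{benchmark}. The customary benchmark is an optimal solution $(f^*,x^*)$ of~\eqref{eq:problem}, chosen so that $\norm{Ax^*}_p$ is as small as possible.

The case of a known link was introduced by Gajjar, Hegde and Musco~\cite{GHM23} and developed in~\cite{GTX24,HLST24}, with a constant in place of $1+\eps$. Li and Tai~\cite{LT25} then achieved the factor $1+\eps$ with $\tilde O(d^{1\vee p/2}/\eps^{p\vee2})$ queries. They also proved a lower bound of $\Omega(d/\eps^2)$, and a nearly matching lower bound for $p>2$ appears in~\cite{ILTW26}.

For an unknown link, Gajjar et al.~\cite{GTX24} gave a constant-factor approximation for $p=2$ with $\tilde O(d\eps^{-2}\log^2n)$ queries. The best bound for~\eqref{eq:goal}, and the closest work to ours, is due to In, Li, Tai and Wu~\cite{ILTW26}. For all $p\ge1$ they use
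\[
O\bigl(d^{1\vee p/2}\,\eps^{-(p\vee2)}\poly\log n\bigr)
\]
non-adaptive queries, and they ask whether the dependence on $n$ is needed. The lower bounds just mentioned concern a known link, so they do not settle the dependence on $\eps$ in~\eqref{eq:problem} either.

\subsection{Our Results}

Throughout the paper, let
\[
D=d^{1\vee\frac p2},\qquad
\alpha=\begin{cases}2,&p=1,\\ 1+p/2,&1<p\le2,\\ p,&p\ge2.\end{cases}
\]
Our first result improves the upper bound of~\cite{ILTW26} for every $p$.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:upper-intro}
Let $p\ge1$ be a constant. There is a randomized algorithm that makes $O(D\eps^{-\alpha}\ln n)$ non-adaptive queries and, for each fixed benchmark, satisfies~\eqref{eq:goal} with probability at least $0.9$.
\end{theorem}

The bound has a single factor of $\ln n$ and no other logarithm. For $1<p<2$, it also lowers the exponent of $1/\eps$ from $2$ to $1+p/2$. When $\ln n\ll\eps^{p/2-1}$, this is less than the $\Omega(d/\eps^2)$ queries required for a \emph{known} link. The freedom to choose the link thus makes the problem easier in this range, and the new exponent cannot hold for arbitrary subclasses of $\lip_1$.

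Against the benchmark $(f^*,x^*)$, the bound is attained by the regularized estimator already used in~\cite{ILTW26}. To handle arbitrary benchmarks when $1<p\le2$, we add a second optimization step that makes no new queries. This generality is useful because $\norm{Ax^*}_p$ can be very large. As in the earlier work, we count queries and make no claim about running time.

Our second result shows that the dependence on all three parameters is optimal.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Let $p\ge1$ be a constant. Suppose that $\eps$ is small, $1/\eps\le\poly(d)$ and $n\ge\poly(d)$. Every non-adaptive algorithm that satisfies~\eqref{eq:goal} for the benchmark $(f^*,x^*)$ with probability at least $4/5$ needs $\Omega(D\eps^{-\alpha}\ln n)$ queries. Adaptive algorithms need $\Omega(\ln n)$ queries, and $\Omega(D\eps^{-p}+\ln n)$ queries if $p\ge2$.
\end{theorem}

This answers the question of~\cite{ILTW26}: in the non-adaptive model, all but exactly one of the $\log n$ factors can be removed. We do not determine the adaptive complexity, and we do not claim optimality when $1/\eps$ is superpolynomial in $d$.

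\subsection{Technique Overview}

\paragraph{Upper Bound.}
We sample by Lewis weights and add the regularizer $\eps\norm{Ax}_p^p$, following~\cite{GTX24,LT25,ILTW26}. The analysis has two main ingredients.

The first is an entropy bound in which all scales share one budget. Below, vectors are normalized by the sampling probabilities.

\begin{lemma}[Informal version of Lemma~\ref{lem:nets}]
Let $p>1$. For each dyadic $t$, the vector $f(Ax)$ has an entrywise $t$-approximation that can be described with $O(M_t\ln n)$ bits, where $\sum_tt^pM_t\lesssim D\norm{Ax}_p^p$.
\end{lemma}

To prove this, we approximate $x$ by a signed sum of $M_t$ rescaled rows, using Maurey's empirical method~\cite{Pis81} and the perceptron argument~\cite{Nov62}. Naming these rows takes $O(M_t\ln n)$ bits. Such a sum also has small entries, so the link is needed only on $O(\ln n)$ grids with $O(M_t)$ points each. Describing the link therefore costs no more than naming the rows. We then chain over level sets, in the manner of Bourgain, Lindenstrauss and Milman~\cite{BLM89}. For linear subspaces, Dai and Kosov~\cite{DK26} recently obtained single-logarithm sampling bounds for $p<2$, and related multiscale and greedy approximations appear in~\cite{disc1,disc2}. At $p=1$ and $p=2$ we also use majorizing measures, in the spirit of Maurer's chain rule~\cite{Mau14}.

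The second ingredient is curvature. For $1<p\le2$, the variance terms in the chain are dominated, up to a term of order $\eps$, by the midpoint convexity gap of the loss. The set of all vectors $f(Ax)$ turns out to be a linear space, so at an optimum this gap is at most the excess loss and can be absorbed. This gives the exponent $1+p/2$. For other benchmarks we obtain the same gap from a regularized form of Audibert's star estimator~\cite{Aud07}, analysed by the offset method of~\cite{LRS15,Vij21}. Convexity yields a comparable saving in constrained active least squares~\cite{GKMMZ26}. Our error bound is linear in $\norm{Ax}_p^p$, so the regularizer cancels that part directly and no bootstrapping is needed.

\paragraph{Lower Bound.}
As in~\cite{ILTW26}, we hide one direction in a large code. We repeat each codeword at $K\asymp\ln n$ geometrically decreasing scales, with multiplicities that give all scales the same $\ell_p$-mass. Along the hidden direction, each scale carries an independent random sign, and one Lipschitz function can fit all these signs. Each sign is masked by noise of $p$-th moment $V$ and takes $\Omega(T)$ queries to read. The noise is a biased coin or a rare spike, both familiar from~\cite{PPP21,MMWY22,LT25}.

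Stronger noise increases the optimal loss, which leaves room for a larger code, of size $N\asymp DV$. The signs still have to be recovered when $VT$ is a small multiple of $\eps^{-\alpha}$. A non-adaptive algorithm must prepare for most directions and scales, and so it makes $\Omega(NKT)=\Omega(D\eps^{-\alpha}\ln n)$ queries.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. The rows of $A$ are $a_1,\dots,a_n$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ unless stated otherwise. The letter $t$ always ranges over $2^{\Z}$. Functions of vectors, and inequalities between vectors, are entrywise.

For the upper bound we delete the zero rows of $A$, since they add the same nonnegative amount to every loss. We may also assume that $A$ has rank $d$, since only its column space matters.

\paragraph{Lewis weights.}
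Let $w_1,\dots,w_n$ be the $\ell_p$-Lewis weights of $A$. Then $\mu_i=w_i/d$ is a probability vector. By Lewis's theorem~\cite{Lew78} (see also~\cite[Lemma~5]{LT25}), after a change of basis in $\R^d$ we have
\begin{equation}\label{eq:lewis}
a_i=\mu_i^{1/p}u_i,\qquad\norm{u_i}_2^2=d,\qquad\sum_i\mu_iu_iu_i^\top=I .
\end{equation}
Put $\pi_i=(\mu_i+1/n)/2$ and draw $i_1,\dots,i_m$ independently from $\pi$. The sampling matrix $S\in\R^{m\times n}$ is defined by $(Sv)_s=(m\pi_{i_s})^{-1/p}v_{i_s}$. For $v,X\in\R^n$, let
\[
\tilde v_i=\pi_i^{-1/p}v_i,\qquad PX=\sum_i\pi_iX_i,\qquad\hat PX=\frac1m\sum_sX_{i_s}.
\]
Thus $\norm v_p^p=P|\tilde v|^p$ and $\norm{Sv}_p^p=\hat P|\tilde v|^p$.

\paragraph{The set of predictions.}
The following observation is the source of convexity in our analysis.

\begin{lemma}\label{lem:linear}
The set $\{f(Ax):f\in\lip_1,\ x\in\R^d\}$ is the linear space of all $g\in\R^n$ such that $g_i=g_j$ whenever $a_i=a_j$.
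\end{lemma}
\begin{proof}
One inclusion is clear. For the other, choose $x$ orthogonal to no row and to no nonzero difference of rows. For large $s$, the piecewise linear interpolant of $(0,0)$ and the points $(s\inner{a_i}x,g_i)$, extended by constants, belongs to $\lip_1$.
\end{proof}

\section{Upper Bound}

The procedure is Algorithm~\ref{alg:main}. Lines 2 and 3 are the algorithm of~\cite{ILTW26}, except that we sample with replacement. Both minima exist, because the regularizer confines $x$ to a bounded set and $\lip_1$ is compact on bounded intervals. Ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Active regression with an unknown link}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE a matrix $A$, query access to $b$, an error parameter $\eps\in(0,1)$
\STATE Set $m=\lceil C_pD\eps^{-\alpha}\ln(2n)\rceil$. If $m\ge n$, read all of $b$ and return an exact optimum.
\STATE Draw $S$ and query $b_{i_1},\dots,b_{i_m}$.
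\STATE Let $(f_1,x_1)$ minimize $\norm{S(f(Ax)-b)}_p^p+\eps\norm{Ax}_p^p$ over $\lip_1\times\R^d$. Put $g_1=f_1(Ax_1)$.
\STATE If $p=1$ or $p>2$, return $(f_1,x_1)$.
\STATE Let $(\hat\lambda,f_2,x_2)$ minimize $\norm{S((1-\lambda)g_1+\lambda f(Ax)-b)}_p^p+\eps\norm{Ax}_p^p$ over $[0,1]\times\lip_1\times\R^d$.
\STATE Put $\hat g=(1-\hat\lambda)g_1+\hat\lambda f_2(Ax_2)$. Return $(\hat f,\hat x)$ with $\hat f(A\hat x)=\hat g$, using Lemma~\ref{lem:linear}.
\end{algorithmic}
\end{algorithm}

The output differs from the benchmark by a sum of at most three single-index models. Accordingly, let
\[
\cT_R=\Bigl\{\sum_{l=1}^3f_l(Ax_l):\ f_l\in\lip_1,\ \sum_{l=1}^3\norm{Ax_l}_p^p\le R\Bigr\}.
\]
Every $\Delta\in\cT_R$ has $\norm\Delta_p^p\lesssim R$. Since $sf(\cdot/s)\in\lip_1$ for $f\in\lip_1$ and $s>0$, we also have $\cT_R=R^{1/p}\cT_1$. Given a residual vector $r\in\R^n$, define the sampling error
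\[
\Err(\Delta)=\bigl(\norm{S(r+\Delta)}_p^p-\norm{Sr}_p^p\bigr)-\bigl(\norm{r+\Delta}_p^p-\norm r_p^p\bigr)
\]
and the curvature term
\[
\cE(\Delta)=\begin{cases}\sum_{i:\Delta_i\ne0}\Delta_i^2(|r_i|+|\Delta_i|)^{p-2},&1<p\le2,\\ 0,&\text{otherwise.}\end{cases}
\]
The central estimate is the following. It is proved in Appendices~\ref{app:nets} to~\ref{app:endpoints}.

\begin{theorem}\label{thm:error}
Let $p\ge1$, $\theta,\eps\in(0,1)$ and $\norm r_p\le1$. Suppose that $C_{p,\theta}D\eps^{-\alpha}\ln(2n)\le m\le n$, where $C_{p,\theta}$ is sufficiently large. With probability at least $0.95$, we have $\norm{Sr}_p^p\le100$ and, for all $R\in[1,n]$ and $\Delta\in\cT_R$,
\[
|\Err(\Delta)|\le\theta\,\cE(\Delta)+\theta\eps\bigl(R+\norm{S\Delta}_p^p\bigr).
\]
\end{theorem}

In Appendix~\ref{app:approx} we deduce the approximation guarantee.

\begin{theorem}\label{thm:upper}
Let $p\ge1$, $A\in\R^{n\times d}$, $b\in\R^n$ and $\eps\in(0,1)$, and fix any $(\bar f,\bar x)\in\lip_1\times\R^d$. Algorithm~\ref{alg:main}, run with error parameter $c_p\eps$ for a small constant $c_p>0$, makes $O(D\eps^{-\alpha}\ln(2n))$ non-adaptive queries. Its output satisfies~\eqref{eq:goal} with probability at least $0.9$. If $(\bar f,\bar x)$ is an optimal solution of~\eqref{eq:problem}, then for every $p\ge1$ the same holds for the pair $(f_1,x_1)$ from Line~3.
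\end{theorem}

The interpolation in Line~6 gives no control over $\norm{A\hat x}_p$, and~\eqref{eq:goal} requires none. By the last assertion, Lines 5 and 6 can be omitted for the benchmark used in~\cite{ILTW26}.

\section{Lower Bound}

\paragraph{Basic Setup.}
Fix $p\ge1$ and $\tau\ge1$. In this section and in Appendix~\ref{app:lower}, constants may depend on both. Let $T$ be a large perfect square, and define a random variable $Y$ as follows.
\begin{itemize}
\item If $p=1$, then $Y=\pm1$ with probabilities $(1\pm T^{-1/2})/2$.
\item If $1<p<2$, then $Y=\pm\sqrt T$ with probabilities $(1\pm T^{-1/2})/2$.
\item If $p\ge2$, then $Y=1+(T-1)^{1/(p-1)}$ with probability $1/T$, and $Y=0$ otherwise.
\end{itemize}
All these probabilities are multiples of $1/(2T)$. Put $\ell(y)=\E|Y-y|^p$ and $V=\ell(0)$. The next two lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:labels}
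There is a constant $c\in(0,1/20]$ such that the following hold for all large $T$.
\begin{enumerate}
\item[(i)] $V\ge1$, and $V\asymp T^\beta$ for some $\beta=\beta(p)\ge0$.
\item[(ii)] $\ell$ has a minimizer $y^*$ with $0<y^*\lesssim1$, and $\ell(y)-\ell(y^*)\gtrsim V(VT)^{-1/\alpha}$ for all $y\le0$.
\item[(iii)] Consider a list of at least $100T^2$ numbers whose empirical distribution is the law of $Y$. Let $U$ be a vector of at most $cT$ entries drawn from it without replacement. The laws of $U$ and $-U$ are within total variation distance $1/10$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:code}
There is an integer $k=k(p,\tau)\ge2$ with the following property. If $d$ is large and $1\le V\le d^{\alpha\tau}$, then there are $N\asymp DV$ pairs of vectors $z_v,x_v\in\R^d$ such that for every $v\in[N]$,
\[
\inner{z_v}{x_v}=1,\qquad
\inner{z_w}{x_v}\in(-\infty,0]\cup\Bigl[\frac1k,1-\frac1k\Bigr]\ \text{ for }w\ne v,\qquad
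\sum_{w}|\inner{z_w}{x_v}|^p\lesssim V .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
For all $p,\tau\ge1$ there are $C,\eps_0>0$ such that the following holds whenever $d\ge C$, $d^{-\tau}\le\eps\le\eps_0$ and $n\ge d^C$. Consider a randomized algorithm that makes at most $Q$ queries and, for all $A\in\R^{n\times d}$ and $b\in\R^n$, satisfies~\eqref{eq:goal} for the benchmark $(f^*,x^*)$ with probability at least $4/5$.
\begin{enumerate}
\item[(a)] If the algorithm is non-adaptive, then $Q\gtrsim D\eps^{-\alpha}\ln n$.
\item[(b)] In any case $Q\gtrsim\ln n$. If $p\ge2$, then also $Q\gtrsim D\eps^{-p}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $k$ from Lemma~\ref{lem:code}. We then choose a large constant $\Lambda\ge1$, and finally $\eps_0$ and $C$. Let $T$ be the largest perfect square with $VT\le(\Lambda\eps)^{-\alpha}$. By Lemma~\ref{lem:labels}(i), $T$ is large when $\eps_0$ is small, and $VT\asymp(\Lambda\eps)^{-\alpha}$. Also $V,T\le d^{\alpha\tau}$, so Lemma~\ref{lem:code} applies.

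\emph{The instance.} Put $n_0=100T^2$, $H=\lceil(k+1)^p\rceil$ and $s_j=H^{-j/p}$. Let $K$ be the largest integer with $2Nn_0H^K\le n$. Since $Nn_0\le d^{O(1)}$, a large $C$ gives $K\gtrsim\ln n$. For $w\in[N]$ and $j\in[K]$, the matrix $A$ has a \emph{group} $(w,j)$ consisting of $n_0H^j$ copies of the row $s_jz_w$. The remaining rows are zero.

Choose $v\in[N]$ and $\zeta\in\{\pm1\}^K$ uniformly and independently. Label group $(v,j)$ by a list whose empirical distribution is the law of $\zeta_js_jY$, in an independent uniformly random order. All other labels are zero. Every vector $f(Ax)$ is constant on each group, and the value $y$ on group $(v,j)$ incurs loss $n_0\ell(\zeta_jy/s_j)$ there.

\emph{The optimum.} Define
\[
\psi(y)=\sum_{j=1}^K\zeta_j\max\{0,\ s_j/k-|y-s_j|\}.
\]
We have $s_{j+1}(1+1/k)\le s_j/k\le s_j(1-1/k)$. Hence the bumps do not overlap, $\psi\in\lip_1$, and $\psi$ vanishes on $(-\infty,0]$ and on each interval $[s_j/k,s_j(1-1/k)]$. Put $\kappa=ky^*$. By Lemma~\ref{lem:code}, the pair $(\kappa\psi(\cdot/\kappa),\kappa x_v)$ predicts $\zeta_js_jy^*$ on group $(v,j)$ and zero on every group $(w,j)$ with $w\ne v$. It minimizes the loss on every group, so it is optimal. Therefore
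\begin{equation}\label{eq:slack}
\norm{f^*(Ax^*)-b}_p^p+\norm{Ax^*}_p^p\le Kn_0V+\kappa^pKn_0\sum_w|\inner{z_w}{x_v}|^p\lesssim Kn_0V,
\end{equation}
with a constant that does not depend on $\Lambda$.

Say that the algorithm \emph{misses} $j$ if its prediction $y$ on group $(v,j)$ has $\zeta_jy\le0$. By Lemma~\ref{lem:labels}(ii), each miss adds $\Omega(\Lambda\eps n_0V)$ to the excess loss, and no group has negative excess. For large $\Lambda$, it follows from~\eqref{eq:slack} that an output satisfying~\eqref{eq:goal} misses at most $K/10$ indices. The expected fraction of misses is thus at most $1/10+1/5=0.3$. By fixing the random seed, we obtain a deterministic algorithm with this property.

\emph{Part (a).} Suppose that $Q\le cNKT/100$. At least $99\%$ of the groups receive at most $cT$ queries. Condition on $v$, let $(v,j)$ be such a group, and condition also on the labels of all other groups. By Lemma~\ref{lem:labels}(iii), $j$ is missed with probability at least $0.45$. The expected fraction of misses then exceeds $0.44$, a contradiction. So $Q\gtrsim NKT\gtrsim D\eps^{-\alpha}\ln n$.

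\emph{Part (b).} Given $v$ and all the answers, the signs of the unqueried groups remain uniform. If $Q\le K/100$, the expected fraction of misses is therefore at least $0.49$. This proves $Q\gtrsim\ln n$.

For $p\ge2$, use the construction with $K=1$ and suppose that $Q\le cNT/100$. Consider the run in which every answer is zero. For at least $99\%$ of the values of $v$, this run makes at most $cT$ queries in group $(v,1)$. With probability at least $1-c$, independently of $\zeta_1$, all those labels are indeed zero. The true run then coincides with this one, and it misses with probability at least $1/2$. The overall probability of a miss exceeds $0.47$, again a contradiction. So $Q\gtrsim NT\gtrsim D\eps^{-p}$.
\end{proof}

\appendix

\section{Additional Preliminaries}

In Appendices~\ref{app:nets} to~\ref{app:endpoints} we have $n\ge m$. We may therefore assume that $n$ is at least a large constant multiple of $d/\eps$.

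\paragraph{Lipschitz functions.}
For $a,\delta>0$, the class $\lip_1$ has a $\delta$-net of size $\exp(O(\lceil a/\delta\rceil))$ in the supremum norm on $[-a,a]$; see~\cite[Lemma~4.5.18]{Tal21}.

\paragraph{Bernstein's inequality.}
Let $X\in\R^n$ and $\lambda>0$ satisfy $\lambda\norm X_\infty\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, Markov's inequality shows that with probability at least $1-2e^{-z}$,
\begin{equation}\label{eq:bernstein}
|(\hat P-P)X|\le\lambda PX^2+\frac z{\lambda m}.
\end{equation}

\paragraph{Generic chaining.}
We use the following facts about Talagrand's functional $\gamma_2$~\cite[Chapter~2]{Tal21}. Let $\xi$ be a vector of independent random signs and $Z$ a standard Gaussian vector. For a bounded set $W\subset\R^m$ containing $0$,
\begin{equation}\label{eq:mm}
\E\sup_{y\in W}|\inner\xi y|\lesssim\gamma_2(W,\norm\cdot_2)\lesssim\mathsf w(W):=\E\sup_{y\in W}\inner Zy .
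\end{equation}
The second inequality is the majorizing measure theorem. For any pseudometric space with covering numbers $\cN$, Dudley's bound states that $\gamma_2(W,\rho)\lesssim\int_0^\infty\sqrt{\ln\cN(W,\rho,\delta)}\,d\delta$. Passing to a $1$-Lipschitz image increases $\gamma_2$ by at most a constant factor. Finally, taking products of admissible partitions gives $\gamma_2(W_1\times W_2,\rho_1+\rho_2)\lesssim\gamma_2(W_1,\rho_1)+\gamma_2(W_2,\rho_2)$.

\section{Approximating Single-Index Models at All Scales}\label{app:nets}

We first approximate the vector $x$.

\begin{lemma}\label{lem:sparse}
Let $p>1$ and $x\in\R^d$. For each $t$ there are an integer $M_t\ge0$ and a sum $x_t$ of $M_t$ vectors of the form $\pm(t/d)u_i$, with repetitions allowed, such that
\[
\max_i|\inner{u_i}{x-x_t}|\le t\qquad\text{and}\qquad\sum_tt^pM_t\lesssim D\norm{Ax}_p^p .
\]
\end{lemma}

\begin{proof}
Put $h_i=\inner{u_i}x$. By~\eqref{eq:lewis}, $\norm{Ax}_p^p=\sum_i\mu_i|h_i|^p$, $\norm x_2^2=\sum_i\mu_ih_i^2$ and $x=\sum_i\mu_ih_iu_i$.

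Given a current vector $y$, a \emph{$t$-step} picks an index $i$ with $|\inner{u_i}{x-y}|>t$ and adds $(t/d)\sgn(\inner{u_i}{x-y})u_i$ to $y$. It decreases $\norm{x-y}_2^2$ by at least $2t^2/d-t^2/d=t^2/d$. When no $t$-step is available, $y$ has the accuracy required of $x_t$.

\textbf{Case 1.} $p\ge2$. Start from $y=0$. No $t$-step is available for $t\ge\sqrt d\norm x_2$. Go through the smaller values of $t$ in decreasing order. At each one, make $t$-steps for as long as possible, say $k_t$ of them, and let $x_t$ be the resulting vector. Then $\sum_tt^2k_t\le d\norm x_2^2$. A $t'$-step with $t'\ge t$ adds $t'/t$ equal vectors $\pm(t/d)u_i$, so we can take $M_t=\sum_{t'\ge t}k_{t'}t'/t$. Hence
\[
\sum_tt^pM_t\le2\sum_tt^pk_t\le2(\sqrt d\norm x_2)^{p-2}\,d\norm x_2^2=2D\norm x_2^p\le2D\norm{Ax}_p^p ,
\]
where the last step is Jensen's inequality.

\textbf{Case 2.} $1<p<2$. We treat each $t$ separately. Put
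\[
\nu_1=\sum_{|h_i|>t}\mu_i|h_i|,\qquad\nu_2=\sum_{|h_i|\le t}\mu_ih_i^2 .
\]
For $|h_i|>t$, let $N_i$ be independent Poisson variables with means $d\mu_i|h_i|/t$. Start from
\[
y=\frac td\sum_{|h_i|>t}N_i\sgn(h_i)u_i ,
\]
which has $d\nu_1/t$ terms in expectation. We have $x-\E y=\sum_{|h_i|\le t}\mu_ih_iu_i$, and~\eqref{eq:lewis} with the Cauchy--Schwarz inequality bounds its squared norm by $\nu_2$. Also $\E\norm{y-\E y}_2^2=t\nu_1$. Now make $t$-steps for as long as possible. Their expected number is at most $d(\nu_2+t\nu_1)/t^2$. So some outcome gives $M_t\le2d\nu_1/t+d\nu_2/t^2$, and
\[
\sum_tt^pM_t\le2d\sum_{i:h_i\ne0}\mu_i\Bigl(|h_i|\sum_{t<|h_i|}t^{p-1}+h_i^2\sum_{t\ge|h_i|}t^{p-2}\Bigr)\lesssim d\sum_i\mu_i|h_i|^p .
\]
Both geometric series converge because $1<p<2$.
\end{proof}

Next we include the link. Discretizing it more finely near the origin is an idea from~\cite{GTX24}. Here the size of each grid is governed by $M_t$.

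\begin{lemma}\label{lem:nets}
Let $p>1$. There are sets $\cG_{t,M}\subset\R^n$, depending only on $A$ and increasing in the integer $M\ge0$, with $\cG_{t,0}=\{0\}$ and $|\cG_{t,M}|\le n^{O(M)}$, such that the following holds. For every $\Delta\in\cT_R$ there are integers $M_t$ and vectors $v_t\in\cG_{t,M_t}$ with
\[
\norm{\tilde\Delta-v_t}_\infty\le t\quad\text{for all }t,\qquad\sum_tt^pM_t\lesssim DR .
\]
\end{lemma}

\begin{proof}
First consider one model $g=f(Ax)$, and take $x_t$ and $M=M_t$ from Lemma~\ref{lem:sparse}. Since $\mu_i\le2\pi_i$ and $|\inner{u_i}{u_j}|\le d$,
\[
|\inner{a_i}{x-x_t}|\le2\pi_i^{1/p}t,\qquad|\inner{a_i}{x_t}|\le2\pi_i^{1/p}tM .
\]
If $M=0$, the zero vector is within $2t$ of $\tilde g$. Otherwise, split the rows into classes according to the power of two $\lambda$ with $\lambda\le\pi_i^{1/p}<2\lambda$. There are $O(\ln n)$ classes, because $1/(2n)\le\pi_i\le1$. For each class, choose $f_\lambda$ within $\lambda t$ of $f$ on $[-4\lambda tM,4\lambda tM]$ from a fixed net of size $e^{O(M)}$. For $i$ in this class, use the value $\pi_i^{-1/p}f_\lambda(\inner{a_i}{x_t})$, which is within $3t$ of $\tilde g_i$. For given $t$ and $M$, at most $(2n)^Me^{O(M\ln n)}=n^{O(M)}$ vectors arise in this way.

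For $\Delta\in\cT_R$, apply this construction at scale $t/16$ to each of the three summands and add the results. The error is at most $9t/16$. Let $\cG_{t,M}$ consist of all such sums whose three term counts total at most $M$. There are at most $(M+1)^3\le8^M$ ways to choose the counts, so the size bound follows.
\end{proof}

\section{Main Error Bound}\label{app:chain}

\begin{lemma}\label{lem:chain}
Let $p>1$, $r\in\R^n$, $\delta\in[1/n,1]$ and $0<\eta\le\delta^{p-1}$. With probability at least $0.99$, the following holds for all $R\in[1,n]$ and $\Delta\in\cT_R$. With $y=\tilde\Delta$ and $\omega=|\tilde r|+|y|+1/n$,
\begin{equation}\label{eq:chain}
|\Err(\Delta)|\lesssim\delta(P+\hat P)\omega^p+\eta P\Bigl[\omega^{2p-2}\sum_{\delta\omega/4\le t<|y|}t^{2-p}\Bigr]+\frac{DR\ln n}{\eta m}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(z)=|\tilde r+z|^p-|\tilde r|^p$, so that $\Err(\Delta)=(\hat P-P)\Phi(y)$. Take $v_t$ and $M_t$ from Lemma~\ref{lem:nets} and put $y_t=v_t\one\{|v_t|>2t\}$. In every coordinate,
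\[
|y-y_t|\le3t,\qquad|y_t|\le2|y|,\qquad y_t=0\ \text{ if }\ t\ge|y| .
\]
Hence $\Phi(y)=\sum_t(\Phi(y_t)-\Phi(y_{2t}))$. The summand at scale $t$ vanishes where $t\ge|y|$, and it is $O(t\omega^{p-1})$ by the mean value theorem. We keep only the part
\[
X_t=\bigl(\Phi(y_t)-\Phi(y_{2t})\bigr)\,\one\bigl\{\delta(|\tilde r|+|y_t|+1/n)\le t\bigr\}.
\]
Where the indicator is zero, we have $t<2\delta\omega$. Summing a geometric series gives
\[
\Bigl|\Phi(y)-\sum_tX_t\Bigr|\lesssim\delta\omega^p ,
\]
which accounts for the first term of~\eqref{eq:chain}. Where the indicator is one, we have $\delta\omega\le t+3\delta t\le4t$. So for constants $C_1,C_2$ depending only on $p$,
\begin{equation}\label{eq:increment}
|X_t|\le C_1t\,\omega^{p-1}\one\{\delta\omega/4\le t<|y|\}\le C_2t^p\delta^{1-p}.
\end{equation}

Put $M_t'=M_t+M_{2t}$. If $X_t\ne0$, then $t\ge\delta/n\ge n^{-2}$. In that case also $M'_t\ge1$, so $t^p\lesssim DR\le n^{O(1)}$. Thus only a fixed set of $O(\ln n)$ scales matters. The vector $X_t$ is determined by $t$, $v_t$ and $v_{2t}$. For given $t$ and $M\ge1$, at most $n^{O(M)}$ vectors $X_t$ therefore arise from choices of $\Delta$ with $M_t'=M$.

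By~\eqref{eq:increment} and $\eta\le\delta^{p-1}$, we may apply~\eqref{eq:bernstein} to each of these vectors with $\lambda=\eta/(C_2t^p)$ and $z=C_3M\ln n$. For a large constant $C_3$, a union bound over the scales, over $M\ge1$ and over the vectors shows that with probability at least $0.99$, for all $\Delta$ and $t$,
\[
|(\hat P-P)X_t|\lesssim\frac{\eta\,PX_t^2}{t^p}+\frac{t^pM_t'\ln n}{\eta m}.
\]
Now sum over $t$, using the first inequality in~\eqref{eq:increment} and $\sum_tt^pM_t'\lesssim DR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error} for $p\notin\{1,2\}$]
For every $p\ge1$, Markov's inequality gives $\norm{Sr}_p^p\le100$ with probability at least $0.99$. On this event,
\[
(P+\hat P)\omega^p\lesssim R+\norm{S\Delta}_p^p .
\]
We apply Lemma~\ref{lem:chain} with $\delta=c\eps$, where $c=c(p,\theta)\in(0,1)$ is small.

\textbf{Case 1.} $p>2$. Take $\eta=\delta^{p-1}$. The sum in~\eqref{eq:chain} is $O((\delta\omega)^{2-p})$, so the middle term is $O(\delta P\omega^p)$.

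\textbf{Case 2.} $1<p<2$. Take $\eta=c\eps^{p/2}$, which is at most $\delta^{p-1}$ because $p/2\ge p-1$. The sum in~\eqref{eq:chain} is $O(|y|^{2-p})$. By the weighted AM--GM inequality,
\[
\eta\,\omega^{2p-2}|y|^{2-p}=c\,(\eps\omega^p)^{p/2}\,(y^2\omega^{p-2})^{1-p/2}\le c\,(\eps\omega^p+y^2\omega^{p-2}).
\]
Since $p<2$, we have $P[y^2\omega^{p-2}]\le\cE(\Delta)$. So the middle term is $O(\delta P\omega^p+c\,\cE(\Delta))$.

In both cases $\eta$ equals $\eps^{\alpha-1}$ times a power of $c$. The last term of~\eqref{eq:chain} is thus at most $c\eps R$ when $C_{p,\theta}$ is large. Altogether,
\[
|\Err(\Delta)|\lesssim c\,\cE(\Delta)+c\eps\bigl(R+\norm{S\Delta}_p^p\bigr),
\]
and a small enough $c$ proves the claim.
\end{proof}

\section{The Cases $p=1$ and $p=2$}\label{app:endpoints}

At these two exponents, one of the geometric series used above degenerates. The next lemma avoids the resulting logarithmic loss.

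\begin{lemma}\label{lem:rad}
Fix $i_1,\dots,i_m$, a vector $\beta\in\R^m$, and functions $\varphi_{s,j}\in\lip_1$ for $s\in[m]$ and $j\in[n]$. Let
\[
z(x)=(\beta_s\inner{a_{i_s}}x)_{s\in[m]},\qquad W=\{z(x):\norm{Ax}_p\le1\},\qquad\sigma=\sup_{z\in W}\norm z_2+\frac{\norm\beta_2}n .
\]
Then
\[
\E_\xi\sup_{j\in[n],\ \Delta\in\cT_1}\Bigl|\sum_s\xi_s\beta_s\varphi_{s,j}(\Delta_{i_s})\Bigr|\lesssim\mathsf w(W)+\sigma\sqrt{\ln n}.
\]
\end{lemma}

\begin{proof}
Give $\lip_1$ the pseudometric
\[
\rho(f,f')=\sup_{|y|\le1}\frac{|f(y)-f'(y)|}{|y|+1/n},
\]
which has diameter at most $2$. Let $\delta\in(0,2]$. For $\lambda=1,\frac12,\frac14,\dots$, stopping at the first value below $1/n$, take a $\delta\lambda/4$-net on $[-\lambda,\lambda]$. Every $y\in[-1,1]$ satisfies $|y|\le\lambda\le2(|y|+1/n)$ for one of these $\lambda$. So two functions with the same nearest point in each net are within $\rho$-distance $\delta$. This gives $\ln\cN(\lip_1,\rho,\delta)\lesssim\delta^{-1}\ln n$, and Dudley's bound gives $\gamma_2(\lip_1,\rho)\lesssim\sqrt{\ln n}$. The same bound holds for $[n]$ with the discrete metric.

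Parametrize the vector $(\beta_s\varphi_{s,j}(\Delta_{i_s}))_s$ by $j$ and the three pairs $(f_l,x_l)$. All entries of $Ax_l$ lie in $[-1,1]$. Changing one parameter at a time, we see that the Euclidean distance between two such vectors is at most
\[
6\sigma\one\{j\ne j'\}+\sum_{l=1}^3\bigl(\sigma\rho(f_l,f_l')+\norm{z(x_l)-z(x_l')}_2\bigr).
\]
The claim follows from the product bound for $\gamma_2$ and the two inequalities in~\eqref{eq:mm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error} for $p=2$]
Put $y=\tilde\Delta$. Then
\[
\Err(\Delta)=(\hat P-P)y^2+2(\hat P-P)(\tilde ry),\qquad\cE(\Delta)=Py^2 .
\]
For the first term, apply Lemma~\ref{lem:chain} with residual $0$ and with $\delta=\eta=c$, a small constant. The sum in~\eqref{eq:chain} has $O(\ln(8/c))$ terms, so
\[
|(\hat P-P)y^2|\lesssim c\ln(8/c)\,(P+\hat P)(y^2+n^{-2})+\frac{dR\ln n}{cm}.
\]
Substitute $(P+\hat P)y^2\le2Py^2+|(\hat P-P)y^2|$ and $n^{-2}\le\eps R$. For small $c$ and then large $C_{p,\theta}$, rearranging gives $|(\hat P-P)y^2|\le\frac\theta2(\cE(\Delta)+\eps R)$.

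For the second term, apply Lemma~\ref{lem:rad} with $\beta_s=r_{i_s}/\pi_{i_s}$ and every $\varphi_{s,j}$ equal to the identity. We have $\norm{Ax}_2=\norm x_2$ and $\norm{a_i}_2^2\le2d\pi_i$. So $\mathsf w(W)$ and $\sup_W\norm z_2$ are both at most
\[
\Bigl(\sum_s\beta_s^2\norm{a_{i_s}}_2^2\Bigr)^{1/2}\le\sqrt{2dm}\,\norm{Sr}_2 .
\]
Since $\pi_i\ge1/(2n)$, the right-hand side also bounds $\norm\beta_2/n$. Symmetrization and $\E\norm{Sr}_2\le1$ now give
\[
\E\sup_{\Delta\in\cT_1}|(\hat P-P)(\tilde r\tilde\Delta)|\lesssim\sqrt{\frac{d\ln n}m}.
\]
By Markov's inequality, this supremum is at most $\theta\eps/4$ with probability at least $0.99$. Since $\cT_R=\sqrt R\,\cT_1$ and $R\ge1$, the second term is then at most $\theta\eps R/2$ in absolute value. Including the event $\norm{Sr}_2^2>100$, the total failure probability is at most $0.03$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error} for $p=1$]
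Apply Lemma~\ref{lem:rad} with
\[
\beta_s=1/\pi_{i_s},\qquad\varphi_{s,j}(y)=|r_{i_s}/j+y|-|r_{i_s}/j| .
\]
If $\norm{Ax}_1\le1$, then $x=\sum_k\mu_k\inner{u_k}xu_k$ lies in the convex hull of the vectors $\pm u_k$. Put $\sigma_0=\max_k\norm{z(u_k)}_2$. Then $\mathsf w(W)\lesssim\sigma_0\sqrt{\ln n}$ and $\sigma\le\sigma_0+2\sqrt m$.

Each $\norm{z(u_k)}_2^2$ is a sum of $m$ independent terms in $[0,4d^2]$, each with mean
\[
\sum_i\frac{\mu_i^2}{\pi_i}\inner{u_i}{u_k}^2\le2d .
\]
By~\eqref{eq:bernstein} with $\lambda=1/(4d^2)$ and a union bound over $k$, we get $\E\sigma_0^2\lesssim dm+d^2\ln n\lesssim dm$. Since $\cT_j=j\cT_1$, symmetrization gives
\[
\E\max_{j\in[n]}\sup_{\Delta\in\cT_j}\frac{|\Err(\Delta)|}j\lesssim\sqrt{\frac{d\ln n}m}.
\]
With probability at least $0.99$, the maximum is at most $\theta\eps/2$. Taking $j=\lceil R\rceil\le2R$ completes the proof.
\end{proof}

\section{$(1+\eps)$-Approximation}\label{app:approx}

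Write $L(g)=\norm{g-b}_p^p$ and $\hat L(g)=\norm{S(g-b)}_p^p$. Define the midpoint gap
\[
J(g,g')=\tfrac12L(g)+\tfrac12L(g')-L\bigl(\tfrac{g+g'}2\bigr),
\]
and define $\hat J$ from $\hat L$ in the same way.

\begin{lemma}\label{lem:gap}
Let $1<p\le2$, let $g,g',\bar g\in\R^n$, and define $\cE$ with $r=\bar g-b$. Then
\[
J(g,\bar g)\asymp\cE(g-\bar g)\qquad\text{and}\qquad\hat J(g,\bar g)\lesssim\hat J(g,g')+\hat J(g',\bar g).
\]
\end{lemma}

\begin{proof}
Let $\phi(y)=\sgn(y)|y|^{p/2}$. For real $y\ne z$, we claim that
\[
\tfrac12|y|^p+\tfrac12|z|^p-\bigl|\tfrac{y+z}2\bigr|^p\asymp(y-z)^2(|y|+|z|)^{p-2}\asymp(\phi(y)-\phi(z))^2 .
\]
By symmetry and homogeneity, we may take $y=1$ and $z\in[-1,1)$. All three expressions are continuous and positive there. Each is asymptotic to a positive multiple of $(1-z)^2$ as $z\to1$, which proves the claim.

The first assertion follows from the middle expression and $|y|+|z|\asymp|z|+|y-z|$. The second follows from the last expression and the triangle inequality.
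\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The case $m\ge n$ is immediate, so suppose that $m<n$. Let $\bar g=\bar f(A\bar x)$. We show that running the algorithm with parameter $\eps$ gives excess loss $O(\eps)(L(\bar g)+\norm{A\bar x}_p^p)$ over $\bar g$. Rescaling $\eps$ then proves the theorem.

If $L(\bar g)+\norm{A\bar x}_p^p=0$, then $b=0$, both minimizations force $x=0$, and the output has loss zero. Otherwise we may normalize this quantity to $1$. Indeed, the map $(b,f,x)\mapsto(sb,sf(\cdot/s),sx)$ multiplies every objective by $s^p$. Apply Theorem~\ref{thm:error} with $r=\bar g-b$ and a small constant $\theta=\theta(p)$, and condition on its conclusion.

\paragraph{The first step.}
Put $R_1=\norm{Ax_1}_p^p$. By the optimality of $(f_1,x_1)$,
\begin{equation}\label{eq:first}
\hat L(g_1)+\eps R_1\le\hat L(\bar g)+\eps\le101 .
\end{equation}
So $g_1-\bar g\in\cT_{1+R_1}$, with $1+R_1\le n$ and $\norm{S(g_1-\bar g)}_p^p\lesssim1$. Theorem~\ref{thm:error} gives
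\begin{align*}
L(g_1)-L(\bar g)&\le\eps-\eps R_1+\theta\,\cE(g_1-\bar g)+\theta\eps(R_1+O(1))\\
&\le\theta\,\cE(g_1-\bar g)+O(\eps).
\end{align*}
If $p=1$ or $p>2$, then $\cE=0$ and we are done.

From now on let $1<p\le2$. If $(\bar f,\bar x)$ is optimal, then $L((g_1+\bar g)/2)\ge L(\bar g)$ by Lemma~\ref{lem:linear}. Lemma~\ref{lem:gap} then gives
\[
\cE(g_1-\bar g)\lesssim J(g_1,\bar g)\le\tfrac12\bigl(L(g_1)-L(\bar g)\bigr).
\]
For small $\theta$ we conclude that $L(g_1)-L(\bar g)=O(\eps)$. This is the last assertion of the theorem.

\paragraph{The second step.}
Now let the benchmark be arbitrary. Put
\[
R_2=\norm{Ax_2}_p^p,\qquad R=1+R_1+R_2,\qquad\Delta=\hat g-\bar g,\qquad G=\hat L(\bar g)-\hat L(\hat g)+2\eps .
\]
Both $\Delta$ and $\Delta/2$ belong to $\cT_R$. We compare the minimizer in Line~5 with three competitors.

The competitor $(0,0,0)$ gives $\hat L(\hat g)+\eps R_2\le\hat L(g_1)\le101$. Hence $R\le n$ and $\norm{S\Delta}_p^p\lesssim1$.

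The competitor $(\frac12,\bar f,\bar x)$ gives
\[
\hat L(\hat g)+\eps R_2\le\tfrac12\hat L(g_1)+\tfrac12\hat L(\bar g)-\hat J(g_1,\bar g)+\eps .
\]
Together with~\eqref{eq:first}, this implies $\hat J(g_1,\bar g)+\eps R/2\le G$.

The competitor $(\hat\lambda/2,f_2,x_2)$ gives $\hat L(\hat g)\le\hat L((g_1+\hat g)/2)$. Using~\eqref{eq:first} again,
\[
2\hat J(\hat g,g_1)\le\hat L(g_1)-\hat L(\hat g)\le G .
\]

By Lemma~\ref{lem:gap}, the last two conclusions yield $\hat J(\hat g,\bar g)+\eps R\lesssim G$. Write $J=J(\hat g,\bar g)$. Since $\cE(\Delta/2)\le\cE(\Delta)\lesssim J$, Theorem~\ref{thm:error} gives
\begin{equation}\label{eq:second}
|\Err(\Delta)|+|\Err(\Delta/2)|\lesssim\theta(J+G),
\end{equation}
with a constant that does not depend on $\theta$. From the definitions,
\[
J=\hat J(\hat g,\bar g)-\tfrac12\Err(\Delta)+\Err(\Delta/2)\lesssim G+\theta J .
\]
For small $\theta$ this gives $J\lesssim G$. Decreasing $\theta$ further if necessary, \eqref{eq:second} gives $|\Err(\Delta)|\le G$. Therefore
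\[
L(\hat g)-L(\bar g)=2\eps-G-\Err(\Delta)\le2\eps.\qedhere
\]
\end{proof}

\section{Missing Proofs for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
The function $\ell$ is convex. Once we know that $y^*>0$, it is enough to check the inequality in (ii) at $y=0$.

\textbf{Case 1.} $p=1$. Here $V=1$ and $\ell(y)=1-yT^{-1/2}$ on $[-1,1]$. So $y^*=1$ and $\ell(0)-\ell(y^*)=(VT)^{-1/2}$.

\textbf{Case 2.} $1<p<2$. Put $B=\sqrt T$, so that $V=T^{p/2}$. Solving $\ell'(y)=0$ gives
\[
y^*=B\tanh\Bigl(\frac{\operatorname{artanh}(1/B)}{p-1}\Bigr),
\]
which tends to $1/(p-1)$ as $T\to\infty$. On $(-B,B)$ we have $\ell''\ge p(p-1)(2B)^{p-2}$. Hence
\[
\ell(0)-\ell(y^*)\gtrsim B^{p-2}=V/T=V(VT)^{-1/(1+p/2)} .
\]

\textbf{Case 3.} $p\ge2$. Put $B=1+(T-1)^{1/(p-1)}$. Then $B^{p-1}\ge T$, so $V=B^p/T\ge1$, and $V\asymp T^{1/(p-1)}$. Since $(B-1)^{p-1}=T-1$, we have $\ell'(1)=0$ and $y^*=1$. Moreover,
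\[
\ell(0)-\ell(1)=\frac{B^p-(B-1)^p}T-\Bigl(1-\frac1T\Bigr)\ge(p-1)\Bigl(1-\frac1T\Bigr)\asymp V(VT)^{-1/p}.
\]

This proves (i) and (ii). For (iii), passing to sampling with replacement changes each of the two laws by at most the probability of a repeated position, which is at most $1/100$. It remains to compare at most $cT$ independent copies of $Y$ with as many copies of $-Y$. If $p\ge2$, both samples are identically zero with probability at least $1-c$. If $p<2$, the Kullback--Leibler divergence is $O(1/T)$ per copy, so Pinsker's inequality bounds the distance by $O(\sqrt c)$. For small $c$, the distance is at most $1/20$ in both cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
In both constructions we pad the vectors with zeros to reach dimension $d$.

\textbf{Case 1.} $p<2$. Let $q=\lfloor d/k\rfloor$. Translation by $(1,\dots,1)$ splits $\Z_q^k$ into $q^{k-1}$ orbits of size $q$. For a large constant $k$ and large $d$, we can choose $\lceil V\rceil$ of these orbits. They contain $N=q\lceil V\rceil\asymp dV$ words. For each such word $w$, let $z_w\in\{0,1\}^{[k]\times\Z_q}$ be the indicator of $\{(l,w_l):l\in[k]\}$, and put $x_w=z_w/k$.

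Then $\inner{z_w}{x_v}\in\{0,1/k,\dots,1\}$, and it equals $1$ exactly when $w=v$. The vectors $z_w$ from one orbit sum to the all-ones vector. Hence
\[
\sum_w|\inner{z_w}{x_v}|^p\le\sum_w\inner{z_w}{x_v}=\lceil V\rceil .
\]

\textbf{Case 2.} $p\ge2$. We use DeVore's polynomial code~\cite{DeV07}, with a shift that plays the role of the extra coordinate in the construction of~\cite{ILTW26}. Choose a prime $q\in[\sqrt d/2,\sqrt d]$. For a large constant $k$ and large $d$, we have $q>2k$, and we can choose $N=\lceil DV\rceil\le q^k$ distinct polynomials of degree less than $k$ over $\mathbb F_q$. Let $z_w\in\{0,1\}^{\mathbb F_q\times\mathbb F_q}$ be the indicator of the graph of $w$, and put
\[
x_v=\frac{z_v-(k/q)\one}{q-k},\qquad\text{so that}\qquad\inner{z_w}{x_v}=\frac{\inner{z_w}{z_v}-k}{q-k}.
\]
This equals $1$ for $w=v$. Distinct polynomials agree at fewer than $k$ points, so for $w\ne v$ it lies in $[-2k/q,0]$. Therefore
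\[
\sum_w|\inner{z_w}{x_v}|^p\le1+N(2k/q)^p\lesssim V.\qedhere
\]
\end{proof}

\end{document}
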